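\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pom}{\mathsf{PoM}}
\newcommand{\Vb}{\overline{V}}

\title{A Degree-Free Price of Misreporting\\ for Opinion Dynamics with Weak Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jalan and Papachristou introduced a game in which any subset of the users of an undirected network may feed false intrinsic opinions into the Friedkin--Johnsen dynamics. They asked for a bound on the resulting Price of Misreporting (PoM) that holds for every set of liars. We give bounds that depend on neither the liars, the size of the network, nor its degrees. The only parameter is the \emph{tie strength} $\tau$, the weight of the heaviest single edge relative to a user's weight on her own opinion. If users share this self-weight and $\tau<1/4$, then $\pom\le(1-4\tau)^{-2}$, even when neighbors collectively outweigh a user by an arbitrarily large factor. The worst case is $1+\Theta(\tau)$ as $\tau\to0$. For $\tau<1/9$, a similar bound covers Bayes--Nash and coarse correlated equilibria. Some restriction on $\tau$ is necessary, since the PoM is unbounded at $\tau=380$. For every $\tau$ and every fixed set of liars, we still obtain an average-case PoM of $O(1+\tau^2)$ on unweighted graphs with i.i.d.\ opinions, and we show that a vanishing fraction of users has a vanishing share of influence. The upper bounds rest on a new inequality for the Green function of a weighted graph.
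\end{abstract}

\section{Introduction}

A user of a social platform who expects her posts to move her neighbors has a reason to overstate her views. Her neighbors have the same reason, and each exaggeration changes what the others want to say. A platform would like to know whether this feedback stays contained. The question matters most when users have many contacts, so that a user's own opinion is a small part of what she hears.

Jalan and Papachristou~\cite{JP} made the question precise in the Friedkin--Johnsen (FJ) model~\cite{FJ}. Agents are the nodes of an undirected graph $G$ on $V=[n]$ with weights $w_{ij}\ge0$. Agent $i$ holds an intrinsic opinion $s_i$, expresses an opinion $z_i$, and pays
\begin{equation}\label{eq:cost}
c_i(z)=(1-\alpha_i)\sum_{j\in V}w_{ij}(z_i-z_j)^2+\alpha_i(z_i-s_i)^2,\qquad \alpha_i\in(0,1).
\end{equation}
The FJ dynamics converge to $z=Bs$ for a stochastic matrix $B$. In the misreporting game, every agent in a set $S\subseteq V$ chooses a fictitious intrinsic opinion $s_i'\in\RR$, and the others keep $s_i'=s_i$. The outcome is $z'=Bs'$, and each $i\in S$ minimizes her true cost $c_i(z')$. With $C=\sum_ic_i$, the \emph{Price of Misreporting} is $\pom=C(z')/C(z)$, evaluated at a Nash equilibrium.

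The bound stated in~\cite{JP} assumes $S=V$ and grows with the cube of the maximum degree. The case of a general $S$ is left open there. We study a stronger form of that question.

\begin{quote}
\emph{\textbf{(RQ)} When is the damage from misreporting bounded by a constant that is the same for \textbf{every network} and \textbf{every set of liars}?}
\end{quote}

Let $a_i=\alpha_i/(1-\alpha_i)$ be the \emph{self-weight} of agent $i$, and define the \emph{tie strength}
\begin{equation}\label{eq:tau}
\tau=\max_{i,j\in V}\ \frac{w_{ij}}{a_j}.
\end{equation}
This compares a self-weight with one edge, and it places no limit on the number of edges. On an unweighted graph with a shared $\alpha$, it equals $(1-\alpha)/\alpha$ whatever the degrees are. We obtain the following results.

\paragraph{A Constant Price of Misreporting under Weak Ties.}
For a shared $\alpha$ and $\tau<1/4$, we prove $\pom\le(1-4\tau)^{-2}$ for all $G$, $S$ and $s$ (Theorem~\ref{thm:main}). This covers every unweighted graph when $\alpha>4/5$. The linear dependence on small $\tau$ is optimal, and no such bound holds for $\tau=380$ (Proposition~\ref{prop:lower}). The worst-case PoM therefore passes from finite to infinite at an absolute constant value of the tie strength.

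\paragraph{Guarantees without Complete Information.}
For a shared $\alpha$ and $\tau<1/9$, expected cost rises by a factor of at most $(1-9\tau)^{-2}$, provided only that no agent would do better in expectation by always telling the truth (Theorem~\ref{thm:robust}). Agents need not know each other's opinions, and opinions may be correlated.

\paragraph{Degree-Free Guarantees at Every Tie Strength.}
For a shared $\alpha$ and any $\tau$, we bound the cost additively for opinions in $[0,1]$, and multiplicatively for i.i.d.\ opinions on unweighted graphs with $S$ fixed in advance (Theorem~\ref{thm:strong}). We also show that a fraction $\delta$ of the agents holds a share of influence of at most $3\delta^{\gamma}$, where $\gamma>0$ depends only on $\tau$ (Theorem~\ref{thm:influence}). These results include unweighted graphs with $\alpha=1/2$, where $\tau=1$. Whether the \emph{worst-case} PoM is bounded at $\tau=1$ remains open.

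\paragraph{An Inequality for Echoes.}
We show that the size of an agent's lie is controlled by how unevenly her neighbors echo her report. This unevenness can grow with her degree. Our main technical result is that its expected total along a random walk is at most $8\tau^2$ on every graph (Theorem~\ref{thm:echo}).

\subsection{Preliminaries and Notations}

We assume that $w_{ii}=0$ and that $G$ has an edge. Whenever we write $\pom$, we assume $C(z)>0$. Let $L$ be the Laplacian, let $e_i$ be the $i$-th basis vector, and write $r_+=\max\{r,0\}$. Put
\[
M=L+\diag(a),\qquad Q=M^{-1},\qquad N_i=M_{ii},\qquad w_i=(w_{ik})_{k\in V}.
\]
The Green function $Q$ is symmetric and entrywise nonnegative, and $Qa=\one$. The FJ matrix is $B=Q\diag(a)$. For a shared $\alpha$, we also write $a$ for the common self-weight.

We treat an agent's intrinsic opinion as one more neighbor. Let $\Vb=V\cup\{\partial\}$ and $w_{i\partial}=a_i$. Extend $Q$, and every vector in $\RR^n$, by zero at $\partial$. Then
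\[
N_i=\sum_{j\in\Vb}w_{ij},\qquad (Mv)_i=\sum_{j\in\Vb}w_{ij}(v_i-v_j).
\]
The \emph{truthful walk} at $i$ draws $j\in\Vb$ with probability $w_{ij}/N_i$. It moves to $j$ if $j\in V$, and it stops at $i$ if $j=\partial$. Started at $x$, it visits $i$ an expected $Q_{xi}N_i$ times and stops at $k$ with probability $B_{xk}$.

The normalized costs are $\Gamma_i=c_i/(1-\alpha_i)$, with total
\begin{equation}\label{eq:Gamma}
\Gamma(v)=\sum_{i\in V}\Gamma_i(v)=2v^TLv+\sum_{i\in V}a_i(v_i-s_i)^2 .
\end{equation}
For a shared $\alpha$ we have $C=(1-\alpha)\Gamma$. Given any reports $s'$, define the \emph{lie} $f_i=a_i(s_i'-s_i)$. Define also the gaps $\zeta_{ij}=z_i'-z_j'$ for $j\in V$, and $\zeta_{i\partial}=z_i'-s_i$. Since $Mz'=\diag(a)s'$,
\begin{equation}\label{eq:gaps}
\Gamma_i(z')=\sum_{j\in\Vb}w_{ij}\zeta_{ij}^2,\qquad
f_i=\sum_{j\in\Vb}w_{ij}\zeta_{ij},\qquad
M(z'-z)=f .
\end{equation}

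\subsection{Related Work}

\paragraph{Opinion Dynamics.}
Bindel, Kleinberg and Oren~\cite{BKO} proved that the Price of Anarchy of the FJ game is at most $9/8$ on every undirected graph, and that it is unbounded on directed graphs. Theorem~\ref{thm:main} is a counterpart of their first result for misreporting. The obstacle is the one behind their second result, because liars in effect make the graph directed. The random-walk view of FJ equilibria is standard~\cite{GS}. Vanishing influence as a criterion for collective wisdom is due to Golub and Jackson~\cite{GJ}.

\paragraph{Manipulation of Opinions.}
Gaitonde, Kleinberg and Tardos~\cite{GKT} and Chen and R\'acz~\cite{CR} study one adversary who perturbs opinions within a budget. Ebrahimi and Franceschetti~\cite{EF} solve a misreporting game on multiplex DeGroot networks, in which agents pay for lying and care about a single consensus value.

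The closest work is~\cite{JP}, from which we take the game, the PoM, and the use of first-order conditions to describe equilibria. Its Theorem~3.1 states that $\pom\le(\lambda_n+4a)(\lambda_n+a)^2/a^5$ when $S=V$, where $\lambda_n=\|L\|_2$. That bound does not hold as stated. On the instance of Proposition~\ref{prop:lower}(a) it equals $20/n^2$, whereas $\pom>1$. We do not use it. We know of no earlier degree-independent bound on the PoM.

\paragraph{Robust Guarantees and Potential Theory.}
Extending an efficiency bound to weaker solution concepts through one fixed deviation follows Roughgarden~\cite{Rough}. Deriving a Hardy inequality from a positive superharmonic function is classical; see~\cite{KPP} for graphs. Our contribution is the choice of that function and its comparison with the incentive to lie. For unweighted graphs with $a=1$, the bound $Q_{ij}\le Q_{ii}/2$ behind Lemma~\ref{lem:basic}(c) goes back to Merris~\cite{Merris}. The stopping argument for Theorem~\ref{thm:influence} is modeled on reverse H\"older inequalities for exponential martingales~\cite{Kaz}.

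\section{Strategic Opinion Formation}\label{sec:eq}

When agent $i$ changes her report, her neighbors partly follow her. We measure this by the \emph{echo} vector $\psi^i=Qw_i$. Its entry $\psi^i_j$ is the expected number of visits to $i$, at positive times, by the truthful walk from $j$. For $j\in\Vb\setminus\{i\}$, set
\begin{equation}\label{eq:sigma}
\varepsilon_{ij}=\psi^i_i-\psi^i_j,\qquad\text{and let}\qquad
\sigma_i^2=\sum_{j\in\Vb\setminus\{i\}}w_{ij}\varepsilon_{ij}^2 .
\end{equation}
Since $w_{ii}=0$, we write such sums simply over $\Vb$. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:basic}
For all $i\in V$ and $j\in\Vb\setminus\{i\}$:
\begin{enumerate}
\item[(a)] $\psi^i_j=N_iQ_{ij}$ and $1+\varepsilon_{ij}=N_i(Q_{ii}-Q_{ij})$.
\item[(b)] If $J\in\Vb$ has law $w_{i\cdot}/N_i$, then $\EE\,\varepsilon_{iJ}=0$ and $\sigma_i^2/N_i=\Var(\psi^i_J)\le\tau^2/4$.
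\item[(c)] $(1+\tau)^{-1}\le1+\varepsilon_{ij}\le1+\tau$.
\end{enumerate}
\end{lemma}

By the lemma, we may define the \emph{strategic walk} through the probabilities
\[
p_{ij}=\begin{cases}w_{ij}(1+\varepsilon_{ij})/N_i,& i\in S,\\ w_{ij}/N_i,& i\notin S,\end{cases}
\qquad j\in\Vb .
\]
Let $B'_{xk}$ be the probability that this walk stops at $k$ when started at $x$.

\begin{proposition}[Nash Equilibrium]\label{prop:eq}
For all $G$, $(\alpha_i)$, $S$ and $s$, the game has exactly one pure Nash equilibrium. Its outcome is $z'=B's$, the unique solution of
\begin{equation}\label{eq:ne}
z_i'=\sum_{j\in V}p_{ij}z_j'+p_{i\partial}s_i\qquad(i\in V).
\end{equation}
At this equilibrium, $f_i^2\le\sigma_i^2\,\Gamma_i(z')$ for every $i$.
\end{proposition}

A liar therefore acts like a truthful agent who discounts the neighbors that echo her most. Each transition probability changes by a factor of at most $1+\tau$. This fact alone does not yield a degree-free bound. On a $d$-regular unweighted graph the truthful walk makes $d/a$ moves on average, so a small bias could compound over arbitrarily many steps.

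\section{Price of Misreporting}\label{sec:pom}

Our main result shows that under weak ties the biases do not compound.

\begin{theorem}[Degree-Free Price of Misreporting]\label{thm:main}
Suppose that the agents share $\alpha$ and that $\tau<1/4$. Then for every undirected network, every $S\subseteq V$ and every $s$,
\[
\frac1{(1+4\tau)^2}\ \le\ \pom\ \le\ \frac1{(1-4\tau)^2}.
\]
If the $\alpha_i$ differ and $\tau<1/4$, the same bounds hold for $\Gamma(z')/\Gamma(z)$, and hence
\[
\pom\le\frac{1-\min_i\alpha_i}{1-\max_i\alpha_i}\cdot\frac1{(1-4\tau)^2}.
\]
\end{theorem}

For example, suppose that each user counts her own opinion as much as that of eight contacts. Then misreporting at most quadruples the total cost, whether users have ten contacts or ten million.

Equilibrium play with complete information is a strong assumption for a social network. With a smaller constant, it can be replaced by a minimal form of rationality.

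\begin{theorem}[Robust Bound]\label{thm:robust}
Suppose that the agents share $\alpha$ and that $\tau<1/9$. Let $(s,s')$ have any joint distribution with finite second moments such that
\begin{equation}\label{eq:rational}
\EE\,c_i(Bs')\le\EE\,c_i\big(B(s_i,s'_{-i})\big)\qquad\text{for all }i\in V .
\end{equation}
Then $\EE\,C(Bs')\le(1-9\tau)^{-2}\,\EE\,C(Bs)$.
\end{theorem}

Truthful agents satisfy~\eqref{eq:rational} with equality. Liars satisfy it in every coarse correlated equilibrium. They also satisfy it in every Bayes--Nash equilibrium, for any common prior and any information structure in which agents know their own opinions. Both statements remain true if reports are confined to a set containing the true opinion.

The next proposition shows what can and cannot be improved in Theorem~\ref{thm:main}.

\begin{proposition}[Lower Bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}
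\item[(a)] On the unweighted complete graph with $n\ge2$ and $a=n$, so that $\tau=1/n$, the choice $S=V$ and any nonzero $s\perp\one$ give $\pom\ge1+\tau/4$.
\item[(b)] There are arbitrarily large weighted trees with $\alpha=1/2$ and $\tau=380$, together with choices of $S$ and $s$, for which $\pom=\Omega(n^{0.18})$.
\end{enumerate}
\end{proposition}

Consider the supremum of the PoM over all instances with a shared $\alpha$ and tie strength at most $\tau$. It is $1+\Theta(\tau)$ as $\tau\to0$. Being monotone in $\tau$, it is finite below some threshold $\tau_*\in[1/4,380]$ and infinite above it.

\section{Bounding the Echoes}\label{sec:echo}

Proposition~\ref{prop:eq} bounds each lie in terms of $\sigma_i$, but $\sigma_i$ has no degree-free bound. If half of the neighbors of $i$ have no other contact, and each of the rest has many contacts of its own, then $\sigma_i^2$ grows linearly with the degree of $i$. We show that a walk cannot meet such agents often. Define
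\[
\kappa=\max_{x\in V}\sum_{i\in V}Q_{xi}\,\sigma_i^2 .
\]
The sum is the expected total of $\Var(\psi^i_J)$ over all visits of the truthful walk from $x$. The number $\kappa$ depends on neither $S$ nor $s$.

\begin{theorem}[Echo Inequality]\label{thm:echo}
For every undirected network and all $(\alpha_i)$, we have $\kappa\le8\tau^2$. Moreover,
\begin{equation}\label{eq:hardy}
\sum_{i\in V}\sigma_i^2v_i^2\le\kappa\,v^TMv\qquad\text{for all }v\in\RR^n .
\end{equation}
\end{theorem}

The difficulty is that $\sigma_i$ measures the column $Qe_i$ next to its own source $i$, so each term of $\kappa$ involves a different function. We first move the source to the neighbors $k$ of $i$. Let
\[
D_{ik}=\sum_{j\in\Vb}w_{ij}\,(Q_{ik}-Q_{jk})_+^2 .
\]
When a unit current is injected at $k$, this is the energy dissipated on the edges through which current leaves $i$. Using only these edges is what lets the argument handle very unequal degrees.

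\begin{lemma}\label{lem:variance}
For every $i\in V$, we have $\sigma_i^2\le4N_i\sum_{k\in V}w_{ik}D_{ik}$.
\end{lemma}

We then construct one bounded function whose superharmonicity accounts for all of these energies.

\begin{lemma}\label{lem:potential}
Define $Y\in\RR^n$ by
\[
Y_i=\frac12\sum_{k,l\in V}a_ka_l\Big[Q_{lk}^2-(Q_{lk}-Q_{ik})_+^2\Big].
\]
Then for every $i\in V$,
\[
0\le Y_i\le1\qquad\text{and}\qquad (MY)_i\ge\frac{N_i}{2\tau^2}\sum_{k\in V}w_{ik}D_{ik}.
\]
\end{lemma}

\section{Networks with Strong Ties}\label{sec:strong}

Theorem~\ref{thm:echo} holds for all $\tau$, and it gives degree-free guarantees outside the range of Theorem~\ref{thm:main}. The total cost contains a term for every edge, so for bounded opinions it could a priori be of order $n^2$. For fixed $\tau$, it exceeds four times the truthful cost by only $O(n)$.

\begin{theorem}[Additive and Average-Case Bounds]\label{thm:strong}
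Suppose that the agents share $\alpha$, and fix any $S\subseteq V$.
\begin{enumerate}
\item[(a)] If $s\in[0,1]^n$, then $C(z')\le4C(z)+128\,\tau^2\alpha n$.
\item[(b)] Let $G$ be unweighted, and let the $s_i$ be uncorrelated with a common mean and a common finite variance. Let $z'$ be the equilibrium outcome for the realized $s$. Then
\[
\EE\,C(z')\le\big(4+256\,\tau(1+2\tau)\big)\,\EE\,C(z).
\]
\end{enumerate}
\end{theorem}

Misreporting also changes whose opinion counts. The \emph{share of influence} of a group $U\subseteq V$ is the weight of its intrinsic opinions in the average expressed opinion:
\[
\mathcal I(U)=\frac1n\sum_{x\in V}\sum_{k\in U}B'_{xk}.
\]
With a shared $\alpha$ and no liars, $\mathcal I(U)=|U|/n$.

\begin{theorem}[No Capture by Small Groups]\label{thm:influence}
For every $\tau>0$ there is $\gamma=\gamma(\tau)\in(0,1/2)$ with the following property. On every undirected network of tie strength at most $\tau$, for all $S,U\subseteq V$ and $x\in V$,
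\[
\sum_{k\in U}B'_{xk}\le3\Big(\sum_{k\in U}B_{xk}\Big)^{\gamma}.
\]
If the agents share $\alpha$, then $\mathcal I(U)\le3(|U|/n)^\gamma$.
\end{theorem}

In particular, suppose that $\alpha$ is shared, that $S$ is fixed in advance, and that the $s_i$ are uncorrelated unbiased estimates of some quantity with variance one. The average of $z'$ is then unbiased and has variance $\sum_k\mathcal I(\{k\})^2\le3n^{-\gamma}$. So the crowd stays wise along every sequence of networks with bounded tie strength. Our exponent $\gamma$ is very small, and this conclusion is asymptotic.

\section{Managerial Insights and Discussion}

\subsection{Platform Governance}

\noindent\textbf{Cap Single Ties.}
In this model, a platform can bound the cost of misreporting without limiting connectivity and without finding the liars. For users with a shared self-weight, it suffices to keep every single tie below a fixed fraction, smaller than $1/4$, of that weight.

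\medskip
\noindent\textbf{Certify a Given Network.}
For a shared $\alpha$, the proof of Theorem~\ref{thm:main} gives $\pom\le(1-\sqrt{2\kappa})^{-2}$ whenever $\kappa<1/2$, at any tie strength. Computing $\kappa$ takes one matrix inversion and no opinion data. The resulting guarantee covers all $2^n$ sets of liars.

\subsection{Conclusion}

When individual ties are weak, the Price of Misreporting is bounded independently of the network and of who lies. The main open question is the location of $\tau_*$ in $[1/4,380]$, and in particular whether $\tau_*>1$. A positive answer would extend the constant worst-case bound to all unweighted graphs with $\alpha=1/2$.

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Lemma~\ref{lem:basic}.}
From $Me_i=N_ie_i-w_i$ we get $\psi^i=N_iQe_i-e_i$, which gives~(a).

Next, $\sum_{j\in\Vb}w_{ij}\varepsilon_{ij}=(M\psi^i)_i=w_{ii}=0$. Hence $\EE\psi^i_J=\psi^i_i$ and $\sigma_i^2=N_i\Var(\psi^i_J)$. By~\eqref{eq:tau} we have $0\le w_i\le\tau a$ entrywise, so $0\le\psi^i\le\tau\one$. A random variable with values in $[0,\tau]$ has variance at most $\tau^2/4$. This proves~(b).

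For~(c), let $k$ maximize $Q_{ik}$ over $V\setminus\{i\}$. Then
\[
0=(MQe_i)_k\ge a_kQ_{ik}+w_{ik}(Q_{ik}-Q_{ii}),
\]
so $Q_{ik}\le\frac{\tau}{1+\tau}Q_{ii}$. It follows that $Q_{ii}/(1+\tau)\le Q_{ii}-Q_{ij}\le Q_{ii}$ for every $j\in\Vb\setminus\{i\}$. Now use~(a) and $N_iQ_{ii}=1+\psi^i_i\in[1,1+\tau]$. \qed

\paragraph{Proof of Proposition~\ref{prop:eq}.}
Increasing $s_i'$ by $\delta/a_i$ adds $\delta Qe_i$ to $z'$. By Lemma~\ref{lem:basic}(a), it adds $\delta(1+\varepsilon_{ij})/N_i$ to each gap $\zeta_{ij}$ with $j\ne i$. Put $R_i=\sum_{j\in\Vb}w_{ij}\varepsilon_{ij}\zeta_{ij}$. By~\eqref{eq:gaps} and Lemma~\ref{lem:basic}(b), for any reports,
\begin{equation}\label{eq:deviation}
\Gamma_i(z'+\delta Qe_i)=\Gamma_i(z')+\frac{2\delta}{N_i}(f_i+R_i)+\frac{\delta^2}{N_i}\Big(1+\frac{\sigma_i^2}{N_i}\Big).
\end{equation}
By Cauchy--Schwarz, again for any reports,
\begin{equation}\label{eq:R}
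R_i^2\le\sigma_i^2\,\Gamma_i(z').
\end{equation}
An agent $i\in S$ is thus best-responding exactly when $f_i+R_i=0$. An agent $i\notin S$ is truthful exactly when $f_i=0$. In both cases the condition is $\sum_{j\in\Vb}p_{ij}\zeta_{ij}=0$, which is~\eqref{eq:ne}.

Each $p_{i\cdot}$ is a probability vector with $p_{i\partial}>0$. So the right side of~\eqref{eq:ne} is a contraction of $z'$ in the maximum norm, and its unique fixed point is $B's$. Since $B$ is invertible, this outcome determines $s'$. Finally, $f_i\in\{0,-R_i\}$, so~\eqref{eq:R} gives the last claim. \qed

\paragraph{Proof of Lemma~\ref{lem:variance}.}
Fix $i$, and write $\psi=\psi^i$ and $N=N_i$. Let $J,K\in\Vb$ be independent with law $w_{i\cdot}/N$. By the definition of $\psi$,
\begin{equation}\label{eq:marginal}
\EE[NQ_{JK}\mid K]=\psi_K .
\end{equation}
Fix $t>0$, and set
\[
U=\{k\in V:\psi_k>t\},\qquad p=\PP(J\in U),\qquad m=\EE(\psi_J-t)_+ .
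\]
Note that $\EE[\psi_K\one_{K\in U}]=m+pt$. Define $b\in\RR^n$ by $b_k=w_{ik}\one_{k\in U}$.

\emph{Step 1: a lower bound on $b^TQb$.} For $r\ge0$, let
\[
\phi(r)=(r-t)_++p\min\{r,t\},\qquad F(r)=(r-t)_++p^2\min\{r,t\}.
\]
Both functions vanish at $0$, and $F'=(\phi')^2$ away from $t$. By Cauchy--Schwarz,
\[
(\phi(r)-\phi(r'))^2\le(r-r')(F(r)-F(r'))\qquad(r,r'\ge0).
\]
Apply this to the values of $\psi$ on each edge of $G$ and each pair $\{k,\partial\}$, and sum with the weights $w$. With $\phi$ and $F$ acting entrywise, we get
\[
\phi(\psi)^TM\phi(\psi)\le F(\psi)^TM\psi=F(\psi)^Tw_i\le N(m+p^2t).
\]
Also $b^T\phi(\psi)=N(m+p^2t)$. Since $M$ is positive definite, $b^TQb\ge2b^Tv-v^TMv$ for every $v$. Taking $v=\phi(\psi)$ gives
\begin{equation}\label{eq:inside}
\EE\big[NQ_{JK}\one_{J\in U}\one_{K\in U}\big]=\frac{b^TQb}{N}\ge m+p^2t .
\end{equation}

\emph{Step 2: pairs separated by $t$.} By~\eqref{eq:marginal} and~\eqref{eq:inside},
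\[
\EE\big[NQ_{JK}\one_{J\notin U}\one_{K\in U}\big]\le(m+pt)-(m+p^2t)=(1-p)pt .
\]
By independence, $\EE[\psi_K\one_{J\notin U}\one_{K\in U}]=(1-p)(m+pt)$. Subtracting,
\[
\EE\big[(\psi_K-NQ_{JK})\one_{\psi_J\le t<\psi_K}\big]\ \ge\ (1-p)m
\ =\ \EE\big[(\psi_K-t)\one_{\psi_J\le t<\psi_K}\big].
\]

\emph{Step 3: integration.} Integrate the last display over $t\in(0,\infty)$. Since $\psi\ge0$, this gives
\[
\EE\big[(\psi_K-NQ_{JK})(\psi_K-\psi_J)_+\big]\ge\tfrac12\,\EE(\psi_K-\psi_J)_+^2 .
\]
Replacing the first factor on the left by its positive part can only increase the left side. By symmetry, $\EE(\psi_K-\psi_J)_+^2=\Var(\psi_J)$. Cauchy--Schwarz therefore yields
\[
\Var(\psi_J)\le4\,\EE(\psi_K-NQ_{JK})_+^2 .
\]
The event $K=\partial$ contributes nothing on the right, and $\psi_k=NQ_{ik}$ for every neighbor $k$ of $i$. So the last expectation equals $\sum_{k\in V}w_{ik}D_{ik}$. Multiply by $N$ and use Lemma~\ref{lem:basic}(b). \qed

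\paragraph{Proof of Lemma~\ref{lem:potential}.}
Fix $k\in V$ and let $g=Qe_k$. Then $g\ge0$ and $\sum_{l\in V}a_lg_l=1$. For $t\ge0$, define
\[
\chi(t)=\frac12\sum_{l\in V}a_l\big[g_l^2-(g_l-t)_+^2\big].
\]
We have $\chi(0)=0$ and $\chi'(t)=\sum_{l}a_l(g_l-t)_+\in[0,1]$. So $\chi$ is nondecreasing and $0\le\chi(t)\le t$. Put $y^k_i=\chi(g_i)$, which is consistent with $y^k_\partial=0$. Then $Y=\sum_ka_ky^k$, and
\[
0\le Y_i\le\sum_{k\in V}a_kQ_{ik}=1 .
\]

By Lemma~\ref{lem:basic}(a) and~(c), the vector $g$ is largest at $k$. The same is then true of $y^k$, so $(My^k)_k\ge0$.

Now let $i\ne k$, and let $J,K\in\Vb$ be independent with law $w_{i\cdot}/N_i$. Since $(Mg)_i=0$, we have $\EE g_J=g_i$. For $l\in\Vb$, define
\[
\beta_l=\EE(g_l-g_J)_+^2-(g_l-g_i)_+^2 .
\]
Jensen's inequality gives $\beta_l\ge0$, and $\beta_\partial=0$. Using $a_l\ge w_{il}/\tau$, we get
\[
(My^k)_i=N_i\big(\chi(g_i)-\EE\chi(g_J)\big)=\frac{N_i}{2}\sum_{l\in V}a_l\beta_l
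\ \ge\ \frac{N_i}{2\tau}\sum_{l\in V}w_{il}\beta_l=\frac{N_i^2}{2\tau}\,\EE\beta_K .
\]
The last expectation can be computed exactly. By symmetry,
\[
\EE(g_K-g_J)_+^2=\Var(g_K)=\EE(g_K-g_i)^2 ,
\]
and therefore
\[
\EE\beta_K=\EE(g_K-g_i)^2-\EE(g_K-g_i)_+^2=\EE(g_i-g_K)_+^2=\frac{D_{ik}}{N_i}.
\]
Thus $(My^k)_i\ge N_iD_{ik}/(2\tau)$ for all $i\ne k$. Multiply by $a_k\ge w_{ik}/\tau$ and sum over $k$. The term $k=i$ is nonnegative on the left and is zero on the right, since $w_{ii}=0$. \qed

\paragraph{Proof of Theorem~\ref{thm:echo}.}
Write $\sigma^2$ for the vector $(\sigma_i^2)_{i\in V}$. Lemmas~\ref{lem:variance} and~\ref{lem:potential} give $\sigma^2\le8\tau^2MY$ entrywise. Since $Q$ is entrywise nonnegative, $Q\sigma^2\le8\tau^2Y\le8\tau^2\one$. Hence $\kappa\le8\tau^2$.

For $\delta>0$, let $h=Q\sigma^2+\delta\one$. Then $0<h_i\le\kappa+\delta$ and $(Mh)_i\ge\sigma_i^2$. Expanding both sides verifies the ground-state identity
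\[
v^TMv-\sum_{i\in V}\frac{(Mh)_i}{h_i}\,v_i^2=\sum_{i<j}w_{ij}h_ih_j\Big(\frac{v_i}{h_i}-\frac{v_j}{h_j}\Big)^2 .
\]
The right side is nonnegative, so $\sum_i\sigma_i^2v_i^2\le(\kappa+\delta)\,v^TMv$. Let $\delta\to0$. \qed

\medskip
The three cost bounds share one step, which we state for random opinions and reports.

\begin{lemma}\label{lem:compare}
Let $(s,s')$ have finite second moments, and put $z=Bs$, $z'=Bs'$ and $u=z'-z$. Suppose that, for some $\lambda\ge0$, we have $\EE f_i^2\le\lambda^2\sigma_i^2\,\EE\,\Gamma_i(z')$ for all $i$. Let
\[
X=\big(\EE\,\Gamma(z')\big)^{1/2},\qquad X_0=\big(\EE\,\Gamma(z)\big)^{1/2},\qquad \Delta=\EE\,u^TMu .
\]
Then
\begin{equation}\label{eq:compare}
|X-X_0|\le\sqrt{2\Delta},\qquad \Delta\le\lambda X\Big(\sum_{i\in V}\sigma_i^2\,\EE u_i^2\Big)^{1/2}.
\end{equation}
Consequently, $|X-X_0|\le\lambda\sqrt{2\kappa}\,X\le4\lambda\tau X$.
\end{lemma}

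\begin{proof}
By~\eqref{eq:Gamma}, $\Gamma(v)$ is the squared Euclidean norm of an affine function of $v$. The triangle inequality in $L^2$ gives
\[
|X-X_0|^2\le\EE\Big[2u^TLu+\sum_ia_iu_i^2\Big]\le2\Delta .
\]
Since $Mu=f$,
\[
\Delta=\sum_i\EE[u_if_i]\le\lambda\sum_i\sigma_i\big(\EE u_i^2\big)^{1/2}\big(\EE\,\Gamma_i(z')\big)^{1/2}.
\]
Cauchy--Schwarz over $i$ gives the second inequality in~\eqref{eq:compare}. By~\eqref{eq:hardy}, $\sum_i\sigma_i^2\,\EE u_i^2\le\kappa\Delta$. Hence $\sqrt\Delta\le\lambda\sqrt\kappa\,X$, and the last claim follows from $\kappa\le8\tau^2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
By Proposition~\ref{prop:eq}, Lemma~\ref{lem:compare} applies with $\lambda=1$ and no randomness. It gives
\[
(1-4\tau)\sqrt{\Gamma(z')}\le\sqrt{\Gamma(z)}\le(1+4\tau)\sqrt{\Gamma(z')},
\]
and the same holds with $\sqrt{2\kappa}$ in place of $4\tau$. The claims about $\pom$ follow from
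\[
(1-\max_i\alpha_i)\,\Gamma\le C\le(1-\min_i\alpha_i)\,\Gamma .
\]
This completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:robust}.}
If agent $i$ alone switches to the truth, the outcome becomes $z'-f_iQe_i$. Put $\delta=-f_i$ in~\eqref{eq:deviation} and take expectations. By~\eqref{eq:rational} and then~\eqref{eq:R},
\[
\Big(1-\frac{\sigma_i^2}{N_i}\Big)\EE f_i^2\le-2\,\EE[f_iR_i]
\le2\sigma_i\big(\EE f_i^2\big)^{1/2}\big(\EE\,\Gamma_i(z')\big)^{1/2}.
\]
Lemma~\ref{lem:basic}(b) gives $1-\sigma_i^2/N_i\ge8/9$. So Lemma~\ref{lem:compare} applies with $\lambda=9/4$, and it yields $(1-9\tau)X\le X_0$. \qed

\paragraph{Proof of Proposition~\ref{prop:lower}.}
By Lemma~\ref{lem:basic}(a), equation~\eqref{eq:ne} for $i\in S$ can be written as
\begin{equation}\label{eq:discount}
\sum_{j\in V}w_{ij}\Big(1-\frac{Q_{ij}}{Q_{ii}}\Big)(z_i'-z_j')+a_i(z_i'-s_i)=0 .
\end{equation}

(a) Here $Q=(I+\tau\one\one^T)/(2n)$, so $1-Q_{ij}/Q_{ii}=1/(1+\tau)$ for $j\ne i$. Since $Ls=ns$, we get $z=s/2$ and $z'=\mu s$ with
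\[
\mu=\frac{1+\tau}{2+\tau}\ge\frac12+\frac\tau5 .
\]
For a scalar $r$, we have $\Gamma(rs)=n\|s\|_2^2\,(2r^2+(1-r)^2)$. The last factor is convex, with value $3/4$ and slope $1$ at $r=1/2$. Hence $\pom\ge1+4\tau/15\ge1+\tau/4$.

(b) Take $a=1$, and start from the complete $19$-ary tree of depth $\ell\ge1$. Replace each node by an \emph{upper} agent and a \emph{lower} agent, joined by an edge of weight $380$. Join the lower agent of each node to the upper agents of its children by edges of weight $1$. Then $\tau=380$ and $n\le3\cdot19^\ell$. Let $S$ be the set of upper agents. Let $s$ equal $1$ at the upper agent of the root and $0$ elsewhere, so that $z'\ge0$.

Fix an upper agent $x$ with lower agent $y$, and put $h=Qe_x/Q_{xx}$. Then $h\ge0$, $h_x=1$, and $(Mh)_j=0$ for $j\ne x$. Also $(Mz')_y=0$, because $y$ is truthful and $s_y=0$. Since $N_y\le400$, we obtain
\[
h_y\ge0.95\qquad\text{and}\qquad z_y'\ge0.95\,z_x'.
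\]
So the term of $y$ in~\eqref{eq:discount} at $i=x$ is at most $380\cdot0.05\cdot0.05\,z_x'=0.95\,z_x'$. At the root this gives $1.95\,z_x'\ge1$, so $z_x'\ge1/2$.

Otherwise, let $\bar x$ and $\bar y$ be the upper and lower agents of the parent node. Consider any edge $\{j,j'\}$ with $j'$ farther from $x$. Summing $Mh=0$ over the branch that starts at $j'$ shows that $w_{jj'}(h_j-h_{j'})$ equals the sum of $h$ over that branch. For each of the $18$ siblings $x'$ of $x$, the branch sum $h_{\bar y}-h_{x'}$ is at least $h_{x'}$, so it is at least $h_{\bar y}/2$. Applying the identity to the edge $\{x,\bar y\}$ gives
\[
1-h_{\bar y}\ge h_{\bar y}+18\cdot h_{\bar y}/2=10\,h_{\bar y}.
\]
Thus $r=1-h_{\bar y}\ge10/11$. Equation~\eqref{eq:discount} now gives $(r+1.95)\,z_x'\ge r\,z_{\bar y}'$, and hence
\[
z_x'\ge\frac{10}{31.45}\cdot0.95\,z_{\bar x}'\ge0.3\,z_{\bar x}'.
\]
Summing $(z_x')^2$ over the $19^\ell$ upper agents at depth $\ell$ yields
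\[
\Gamma(z')\ge(19\cdot0.09)^\ell/4=1.71^\ell/4 .
\]
The truthful outcome minimizes $\Phi(v)=v^TLv+\|v-s\|_2^2$, so $\Gamma(z)\le2\Phi(z)\le2\Phi(0)=2$. Therefore $\pom\ge1.71^\ell/8$. The claim follows because $\log1.71/\log19>0.18$. \qed

\paragraph{Proof of Theorem~\ref{thm:strong}.}
Lemma~\ref{lem:compare} applies with $\lambda=1$. Suppose that $\EE u_i^2\le\rho$ for all $i$. Taking $v=\one$ in~\eqref{eq:hardy} gives $\sum_i\sigma_i^2\le8\tau^2an$. With $b=(8\tau^2an\rho)^{1/2}$, the inequalities~\eqref{eq:compare} give
\[
X^2\le2X_0^2+4\Delta\le2X_0^2+4bX\le2X_0^2+\tfrac12X^2+8b^2 .
\]
Rearranging and multiplying by $1-\alpha$,
\begin{equation}\label{eq:additive}
\EE\,C(z')\le4\,\EE\,C(z)+128\,\tau^2\alpha n\rho .
\end{equation}

(a) Both $B$ and $B'$ are row-stochastic, so $z,z'\in[0,1]^n$. We may take $\rho=1$.

(b) Isolated agents pay nothing and affect nobody, so we delete them. The case of zero variance is trivial. Otherwise, shift and rescale so that the $s_i$ have mean $0$ and variance $1$. Then $\EE u_i^2=\sum_k(B'_{ik}-B_{ik})^2\le2$, and we may take $\rho=2$.

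It remains to bound the truthful cost from below. Every agent has a neighbor, so Lemma~\ref{lem:basic} and its proof give
\[
1=aQ_{ii}+\sum_{j\in V}w_{ij}(Q_{ii}-Q_{ij})\ge Q_{ii}\Big(a+\frac1{1+\tau}\Big).
\]
Since $a=1/\tau$ and $B_{ii}=aQ_{ii}$, this means $1-B_{ii}\ge\tau/(1+2\tau)$. Moreover,
\[
\Gamma(z)\ge z^TLz+a\|z-s\|_2^2=a\,s^T(I-B)s .
\]
Thus $\EE\,C(z)\ge\alpha\sum_i(1-B_{ii})\ge\alpha n\tau/(1+2\tau)$. Substitute this into~\eqref{eq:additive}. \qed

\paragraph{Proof of Theorem~\ref{thm:influence}.}
Let $\PP$ and $\PP'$ be the laws of the truthful and strategic walks from $x$. Both walks stop almost surely. Let $Z_t$ be the likelihood ratio of $\PP'$ to $\PP$ for the first $t$ draws, held constant after the walk stops. A draw of $j$ at $i\in S$ multiplies $Z$ by $1+\varepsilon_{ij}$, and other draws leave $Z$ unchanged.

\emph{Step 1: relative entropy.} If $1+\varepsilon\ge1/(1+\tau)$, then
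\[
\varepsilon-\log(1+\varepsilon)=\int_0^\varepsilon\frac{r}{1+r}\,dr\le\frac{1+\tau}{2}\,\varepsilon^2 .
\]
The truthful walk visits $i$ an expected $Q_{xi}N_i$ times. By Lemma~\ref{lem:basic} and Theorem~\ref{thm:echo},
\[
\mathrm{KL}(\PP\,\|\,\PP')=\EE[-\log Z_\infty]\le\frac{1+\tau}{2}\sum_{i\in S}Q_{xi}\sigma_i^2\le H,
\qquad\text{where } H=4\tau^2(1+\tau).
\]

\emph{Step 2: one doubling.} Let $F$ be the event that $Z_t<2$ for all $t$. Under $\PP$, the process $Z$ is a nonnegative martingale with mean one, so $\PP(F)\ge1/2$. The data-processing inequality for the partition $\{F,F^c\}$ gives
\[
H\ge\PP(F)\log\frac1{\PP'(F)}-\log2 .
\]
Hence $\PP'(F)\ge c$, where $c=e^{-2H}/4$. This holds for every starting vertex.

\emph{Step 3: many doublings.} Let $T_0=0$, and let $T_{r+1}$ be the first time $t>T_r$ with $Z_t\ge2Z_{T_r}$. By Step~2 and the strong Markov property, $\PP'(T_m<\infty)\le(1-c)^m$. One draw multiplies $Z$ by at most $1+\tau$. So on the event $\{T_m=\infty\}$ we have $Z_\infty\le\Lambda^m$, where $\Lambda=2(1+\tau)$. For any event $A$ with $q=\PP(A)$ and any integer $m\ge0$, it follows that
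\[
\PP'(A)\le\Lambda^mq+(1-c)^m .
\]
If $q=0$, letting $m\to\infty$ gives $\PP'(A)=0$. Otherwise take
\[
m=\Big\lfloor\frac{\log(1/q)}{2\log\Lambda}\Big\rfloor,\qquad \gamma=\frac{c}{2\log\Lambda}<\frac12 .
\]
Since $c\le1/4$, we get $\PP'(A)\le q^{1/2}+\frac43q^\gamma\le3q^\gamma$. The first claim is the case where $A$ is the event that the walk stops in $U$.

For a shared $\alpha$, the matrix $B$ is doubly stochastic. Averaging over $x$ and using the concavity of $q\mapsto q^\gamma$ gives $\mathcal I(U)\le3(|U|/n)^\gamma$. \qed

\end{document}
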